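\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite,parskip}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp bounds on the backtracking of the lasso search in networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the shortest path problem is written as a lasso, the LARS algorithm behaves like the bi-directional Dijkstra algorithm and never retreats. With three or more terminals it may retreat, and we ask by how much. For every connected graph with positive weights and every zero-sum demand, we show that the vertex potentials of LARS satisfy maximal and oscillation inequalities of martingale type, with optimal constants. Doob's $\ell_p$-inequality holds for $2\le p<\infty$ and fails for $1\le p<2$. As an application, suppose that the weights lie in $[1,\Delta]$ and that the underlying linear program has an optimal dual solution with $\kappa$ nonzero entries. A local implementation of LARS then holds $O(\Delta\kappa^2)$ adjacency lists at a time and loads $O(\Delta^2\kappa^3)$ in total. It attains both orders on trees with unit weights.
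\end{abstract}

\section{Introduction}
Dijkstra's algorithm \cite{dijkstra} owes its efficiency to the fact that it never reconsiders a vertex. The lasso \cite{tibshirani96} has no such property in general. Its solution path, which is traced by {\em Least Angle Regression} (LARS) with the lasso modification \cite{efron,tibshirani13}, may add and remove variables exponentially many times \cite{mairal}. The two methods meet on graphs. Chin et al.\ \cite{chin} noted that the shortest path problem is an instance of the lasso. Dong, Taghvaei and Georgiou \cite{dong20,dong25} showed that, when shortest paths are unique, LARS solves this instance by growing two shortest-path trees without ever removing an edge.

The same lasso makes sense for any response whose entries sum to zero, and it then relaxes the problem of routing between several sources and sinks. Monotonicity is already lost with three terminals. This leads to our question: {\em how much ground can LARS gain only to give it up, and how often can this happen?} We measure ground by the {\em potential} $u$, the residual divided by the regularization parameter. The ball of radius $|u_v|$ about a vertex $v$ lies inside the region that LARS currently occupies.

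Our main result (Theorem~\ref{thm:main}) is that the current potential controls the whole history of the search. Let $u(\mu)$ be the potential when the regularization parameter is $1/\mu$. For every connected graph with positive weights, every zero-sum response, and every $T>0$,
\[
\sum_v\Big(\sup_{\mu\le T}u_v(\mu)\Big)^2\le\sum_v u_v(T)^2
\qquad\text{and}\qquad
\sum_v \TV_c(u_v)\le\frac1c\sum_v u_v(T)^2 .
\]
Here $\TV_c$ is the total variation on $[0,T]$ when the first $c>0$ units of each move are not charged. Each vertex chooses its own worst parameter values, and yet the size of the graph, the number of terminals and the number of breakpoints do not enter. We also prove Doob's maximal inequality in $\ell_p$, with constant $p/(p-1)$, for $2\le p<\infty$. The proofs apply to any convex penalty that is a sum over edge differences, including total variation denoising on a graph.

Second, we show that all these constants are optimal. For the two inequalities above, the extremal example is the hypercube, where the potential of a random vertex performs a simple random walk. The analogy with martingales has a precise limit, since Doob's inequality fails for $1\le p<2$ whatever the constant.

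Third, we compare LARS with Dijkstra's algorithm (Theorem~\ref{thm:work}). Let $\kappa$ be the smallest support size of an optimal dual solution of the routing problem. For two terminals, bi-directional Dijkstra needs at most $2\kappa$ scans, whereas the trees of LARS may contain $\Omega(\kappa^2)$ vertices. For unit weights and arbitrary demands, we give a local implementation of LARS whose worst case is $\Theta(\kappa^2)$ adjacency lists held at once and $\Theta(\kappa^3)$ lists loaded in total.

The closest earlier result on LARS is the no-removal lemma of \cite{dong25}, which concerns two terminals. Comparison of a bi-directional search with the best one in hindsight is developed in \cite{chen,haeupler}; see also \cite{bertram,pozar}. The models for our inequalities are those of Doob \cite{doob} and L\'epingle \cite{lepingle} for martingales, and their counterparts for {\em linear} positive semigroups \cite{dunford,lemerdy}. For nonlinear order-preserving contractions, the pointwise ergodic theorem fails for the usual averages \cite{krengel}, and Hopf's theorem was recovered for modified averages in \cite{wittmann}. Bounds at a single parameter value belong to the theory of completely accretive operators \cite{benilan}, from which we take Lemmas~\ref{lem:exchange} and~\ref{lem:single}. We also borrow the idea of proving Doob's inequality path by path \cite{acciaio}, and that of bounding $\TV_c$ through a function that follows the path lazily \cite{lochowski}. The new step is to run such a follower backwards along a regularization path and to use it as a test vector in the optimality conditions (Lemma~\ref{lem:track}). To our knowledge, the resulting inequalities have not appeared before.

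Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:potential} introduces the potential. Section~\ref{sec:main} proves the inequalities, and Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:work} contains the comparison with Dijkstra's algorithm. The computations for the extremal examples are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Graphs, demands and potentials}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ vertices and edge weights $w_e>0$. We write $D$ for its incidence matrix under a fixed orientation, $W=\mathrm{diag}(w_e)$, and $d(\cdot,\cdot)$ for the distance. The all-ones vector is $\one$, and $\one_S$ is the indicator vector of a vertex or a set of vertices $S$. Scalar functions, suprema and infima act on vectors entrywise, and $t_+=\max(t,0)$.

A {\em demand} is a vector $y\in\R^n$ with $\one^Ty=0$. The vertices in its support are the {\em terminals}. The routing problem and its dual are
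\begin{equation}\label{eq:lp}
\min\{\|Wx\|_1 : Dx=y\}=\max\{y^Tu : u\in\calL\},
\qquad
\calL:=\{u : |(D^Tu)_e|\le w_e \text{ for all } e\}.
\end{equation}
The elements of $\calL$, which we call {\em potentials}, are the functions that are $1$-Lipschitz for $d$. A maximizer in \eqref{eq:lp} is an {\em optimal potential}. We denote by $\kappa$ the least number of nonzero entries of an optimal potential.

\subsection{Bi-directional Dijkstra in terms of potentials}\label{sec:dijkstra}
Let $y=\one_s-\one_t$. A bi-directional search that has reached radii $a,b\ge0$, with $a+b\le d(s,t)$, corresponds to the potential
\begin{equation}\label{eq:cones}
u_v=(a-d(s,v))_+-(b-d(t,v))_+ .
\end{equation}
Its support consists of two disjoint open balls, and it is optimal when $a+b=d(s,t)$. By the Lipschitz condition, the support of any optimal potential contains such a pair of balls. Hence $\kappa$ is the size of the search with the best meeting point. A search that alternates between the two directions has covered both balls after $\kappa$ scans on each side, so it needs at most $2\kappa$ scans.

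\section{The lasso potential}\label{sec:potential}
\subsection{Definition and optimality conditions}
With $Q=DW^{-1}$, the lasso of \cite{dong25} is
\begin{equation}\label{eq:lasso}
\beta(\lambda)\in\arg\min_\beta\ \tfrac12\|y-Q\beta\|_2^2+\lambda\|\beta\|_1 .
\end{equation}
LARS follows a solution as $\lambda$ decreases. We use $\mu=1/\lambda$ as time and define the {\em lasso potential}
\[
u(\mu):=\mu\big(y-Q\beta(1/\mu)\big),\qquad u(0):=0 .
\]
The KKT conditions of \eqref{eq:lasso} say that $u(\mu)$ is the Euclidean projection of $\mu y$ onto $\calL$. In particular, it is unique and continuous in $\mu$ even when $\beta$ is not unique. Every active edge (one with $\beta_e\ne0$) is {\em tight}, meaning that $|(D^Tu)_e|=w_e$. Every non-terminal vertex with $u_v\neq0$ meets an active edge.

It costs nothing to work more generally. An {\em edge energy} is a function
\[
\Psi(u)=\sum_{e\in\mathcal E}\psi_e\big((D^Tu)_e\big),
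\]
where each $\psi_e:\R\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and finite at $0$. Its {\em path} is
\begin{equation}\label{eq:path}
u(\mu)=\arg\min_u\ \tfrac12\|u\|_2^2+\mu\Psi(u)\quad(\mu>0),\qquad u(0)=0 .
\end{equation}
To recover the lasso, choose $x$ with $Dx=y$, and set $\psi_e(t)=-x_et$ for $|t|\le w_e$ and $\psi_e(t)=+\infty$ otherwise. Then $\Psi(u)=-y^Tu$ on $\calL$, and \eqref{eq:path} is the lasso potential.

Adding a constant to $u$ does not change $\Psi$, so $\one^Tu(\mu)=0$. The optimality condition for \eqref{eq:path} is
\begin{equation}\label{eq:vi}
\ip{u(\mu)}{z-u(\mu)}\ \ge\ \mu\big(\Psi(u(\mu))-\Psi(z)\big)\qquad\text{whenever }\Psi(z)<\infty .
\end{equation}

\subsection{Two and three terminals}\label{sec:two}
For $y=\one_s-\one_t$, the lasso potential is \eqref{eq:cones} with radii given by
\[
\sum_v(a-d(s,v))_+=\mu=\sum_v(b-d(t,v))_+
\]
until $a+b=d(s,t)$, and it is constant afterwards. Indeed, $\mu y-u$ is then a nonnegative combination of vectors $\one_i-\one_j$ with $u_i-u_j=d(i,j)$, and these are outer normals of $\calL$ at $u$. Thus every $|u_v|$ is nondecreasing, in agreement with \cite{dong25}.

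Now take three vertices, with $w_{(1,2)}=5$, $w_{(1,3)}=16$ and $y=(3,-2,-1)^T$. The breakpoints are
\[
u(1)=(3,-2,-1)^T,\qquad u(9)=(7,2,-9)^T .
\]
The ball about the second vertex grows to radius $2$, shrinks to nothing, and grows again with the opposite sign.

\subsection{Bounds at a single parameter value}
A {\em contraction} will mean a nondecreasing $1$-Lipschitz function $\phi:\R\to\R$ with $\phi(0)=0$. The next two lemmas are standard \cite{benilan}, and we include their short proofs.

\begin{lemma}[\bf Exchange]\label{lem:exchange}
For every edge energy $\Psi$, contraction $\phi$, and $u,z\in\R^n$,
\[
\Psi\big(u+\phi(z-u)\big)+\Psi\big(z-\phi(z-u)\big)\le\Psi(u)+\Psi(z).
\]
\end{lemma}
\begin{proof}
Let $a$ and $b$ be the differences of $u$ and $z$ across an edge $e$. The difference of $\phi(z-u)$ across $e$ is $\theta(b-a)$ for some $\theta\in[0,1]$. By convexity,
$\psi_e(a+\theta(b-a))+\psi_e(b-\theta(b-a))\le\psi_e(a)+\psi_e(b)$. Now sum over $e$.
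\end{proof}

\begin{lemma}[\bf Size of the potential]\label{lem:single}
Let $u(\mu)$ be the lasso potential and $u^*$ any optimal potential. Then $\|u(\mu)\|_2\le\|u^*\|_2$, and $\|u^*-u(\mu)\|_p\le\|u^*\|_p$ for $1\le p<\infty$.
\end{lemma}
\begin{proof}
Put $u=u(\mu)$ and $h=u^*-u$. Since $u^*$ minimizes $\Psi$, Lemma~\ref{lem:exchange} gives $\Psi(u+\phi(h))\le\Psi(u)$ for every contraction $\phi$. By \eqref{eq:vi}, $\ip{u}{\phi(h)}\ge0$. The choice $\phi(t)=t$ gives the first claim. For the second, let $\phi$ agree with a small positive multiple of $\mathrm{sign}(t)|t|^{p-1}$ on the finitely many entries of $h$. Then apply H\"older's inequality to $\ip{h}{\phi(h)}\le\ip{u^*}{\phi(h)}$.
\end{proof}

\section{Relationship between lasso and martingales}\label{sec:main}
In this section $u(\cdot)$ is the path of an arbitrary edge energy. We fix times $0\le\mu_1<\dots<\mu_N=T$ and write $u^j=u(\mu_j)$.

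\subsection{Following the path backwards}
Given a contraction $\phi$ and a number $\alpha$, define the {\em follower}
\begin{equation}\label{eq:follower}
z^N=u^N-\alpha\one,\qquad z^j=u^j+\phi(z^{j+1}-u^j)\quad(j=N-1,\dots,1),
\end{equation}
and its steps $\delta^j=z^{j+1}-z^j$. Each entry of $z^j$ lies between the corresponding entries of $u^j$ and $z^{j+1}$. Hence
\begin{equation}\label{eq:between}
(z^j_v-u^j_v)\,\delta^j_v\ge0\qquad\text{for all }v\text{ and }j<N .
\end{equation}

\begin{lemma}[\bf Energy of the follower]\label{lem:track}
Suppose that $\|z^j-u^N\|_2\ge\|z^N-u^N\|_2$ for all $j$, which is automatic if $\alpha=0$. Then
\begin{equation}\label{eq:energy}
\|z^1\|_2^2+2\sum_{j<N}\sum_v|z^j_v-u^j_v|\,|\delta^j_v|\ \le\ \|z^N\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
Since $u^j+\delta^j=z^{j+1}-\phi(z^{j+1}-u^j)$, Lemma~\ref{lem:exchange} gives
\[
\Psi(z^j)+\Psi(u^j+\delta^j)\le\Psi(u^j)+\Psi(z^{j+1}).
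\]
As $\Psi(z^N)=\Psi(u^N)$, downward induction shows that all these values are finite. Put $g_j=\Psi(z^j)-\Psi(u^N)$, so that $g_N=0$. Condition \eqref{eq:vi} at time $\mu_j$, tested with $u^j+\delta^j$, yields $\ip{u^j}{\delta^j}\ge\mu_j(g_j-g_{j+1})$. Summing by parts, we obtain for each $i<N$
\begin{equation}\label{eq:A}
\sum_{j=i}^{N-1}\ip{u^j}{\delta^j}\ \ge\ \mu_ig_i+\sum_{j=i+1}^{N-1}(\mu_j-\mu_{j-1})g_j .
\end{equation}

We claim that $g_i\ge0$ for all $i$. Test \eqref{eq:vi} at time $\mu_N$ with $z^i$. Using $\one^Tu^N=0$, we get
\begin{equation}\label{eq:B}
\mu_Ng_i\ \ge\ \ip{u^N}{u^N-z^i}=\ip{u^N}{z^N-z^i}=\sum_{j=i}^{N-1}\ip{u^N}{\delta^j}.
\end{equation}
Adding \eqref{eq:A} and \eqref{eq:B} and rearranging gives
\begin{equation}\label{eq:C}
(\mu_N-\mu_i)g_i\ \ge\ \sum_{j=i}^{N-1}\ip{u^N-u^j}{\delta^j}+\sum_{j=i+1}^{N-1}(\mu_j-\mu_{j-1})g_j .
\end{equation}
By \eqref{eq:between},
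\[
\ip{u^N-u^j}{\delta^j}\ \ge\ \ip{u^N-z^j}{\delta^j}\ \ge\ \tfrac12\|z^j-u^N\|_2^2-\tfrac12\|z^{j+1}-u^N\|_2^2 .
\]
The right side telescopes, so the first sum in \eqref{eq:C} is nonnegative by hypothesis. The claim follows by downward induction on $i$.

Now \eqref{eq:A} with $i=1$ gives $\sum_{j<N}\ip{u^j}{\delta^j}\ge0$. Substituting the identity
\[
2\ip{u^j}{\delta^j}=\|z^{j+1}\|_2^2-\|z^j\|_2^2-\|\delta^j\|_2^2-2\ip{z^j-u^j}{\delta^j}
\]
and using \eqref{eq:between} once more proves \eqref{eq:energy}.
\end{proof}

\subsection{Main result}
Three choices of the follower give three inequalities.

\begin{lemma}[\bf Envelope]\label{lem:env}
$\|\max_ju^j\|_2\le\|u^N\|_2$.
\end{lemma}
\begin{proof}
Take $\alpha=0$ and $\phi(t)=t_+$. Then $z^1=\max_ju^j$, and \eqref{eq:energy} applies.
\end{proof}

\begin{lemma}[\bf Largest deviation]\label{lem:doob}
Let $f=u^N$ and $M=\max_j(u^N-u^j)$. Then $\|M\|_p\le\frac p{p-1}\|f_+\|_p$ for $2\le p<\infty$.
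\end{lemma}
\begin{proof}
Note that $M\ge0$. Take $\alpha\ge0$ and $\phi(t)=\min(t,0)$, so that $z^j=\min(u^j,z^{j+1})$. Then $u^N-z^j\ge\alpha\one$, which verifies the hypothesis of Lemma~\ref{lem:track}, and $z^1=f-\max(M,\alpha\one)$. Expanding $\|z^1\|_2^2\le\|z^N\|_2^2$ gives
\begin{equation}\label{eq:level}
\sum_v(M_v^2-\alpha^2)_+\le2\sum_vf_v(M_v-\alpha)_+ .
\end{equation}
For $p>2$, integrate \eqref{eq:level} against $\alpha^{p-3}\,d\alpha$ on $(0,\infty)$, using
\[
\int_0^{t}(t^2-\alpha^2)\alpha^{p-3}d\alpha=\frac{2t^p}{p(p-2)},\qquad
\int_0^{t}(t-\alpha)\alpha^{p-3}d\alpha=\frac{t^{p-1}}{(p-1)(p-2)} .
\]
The result is $\sum_vM_v^p\le\frac p{p-1}\sum_vf_vM_v^{p-1}$. For $p=2$, the same inequality is \eqref{eq:level} at $\alpha=0$. H\"older's inequality completes the proof.
\end{proof}

\begin{lemma}[\bf Lazy follower]\label{lem:lazy}
For each $c>0$ there are vectors $z^1,\dots,z^N$ with $\|z^j-u^j\|_\infty\le c/2$ and $\sum_{j<N}\|z^{j+1}-z^j\|_1\le\|u^N\|_2^2/c$.
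\end{lemma}
\begin{proof}
Take $\alpha=0$ and let $\phi$ clip its argument to $[-c/2,c/2]$. If $\delta^j_v\ne0$, then clipping has occurred at $v$, so $|z^j_v-u^j_v|=c/2$. The second term of \eqref{eq:energy} therefore equals $c\sum_j\|\delta^j\|_1$.
\end{proof}

The {\em truncated variation} of $u_v$ on $[0,T]$ is
\[
\TV_c(u_v):=\sup\ \sum_i\big(|u_v(\tau_{i+1})-u_v(\tau_i)|-c\big)_+ ,
\]
where the supremum is over finite sequences $\tau_1<\tau_2<\cdots$ in $[0,T]$. We also let $J_h(u_v)$ be the largest number of non-overlapping intervals $[\tau,\tau']\subset[0,T]$ with $|u_v(\tau')-u_v(\tau)|\ge h$.

\begin{theorem}[\bf Backtracking]\label{thm:main}
Let $u(\cdot)$ be the path of an edge energy, for instance the lasso potential of any demand on any connected graph with positive weights. For every $T>0$, with suprema and infima over $\mu\in[0,T]$:
\begin{itemize}
\item[(i)] $\|\sup_\mu u(\mu)\|_2\le\|u(T)\|_2$ and $\|\inf_\mu u(\mu)\|_2\le\|u(T)\|_2$;
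\item[(ii)] $\big\|\sup_\mu|u(\mu)-u(T)|\big\|_p\le\frac p{p-1}\|u(T)\|_p$ for $2\le p<\infty$;
\item[(iii)] $\sum_v\TV_c(u_v)\le\|u(T)\|_2^2/c$ for $c>0$.
\end{itemize}
Consequently, for every $h>0$,
\begin{equation}\label{eq:jumps}
\sum_vJ_h(u_v)\le4\|u(T)\|_2^2/h^2 .
\end{equation}
\end{theorem}
\begin{proof}
There are finitely many vertices, so it suffices to take the suprema over a finite set of times containing $T$. The lemmas also apply to $-u(\cdot)$, which is the path of the edge energy $z\mapsto\Psi(-z)$.

Part (i) is Lemma~\ref{lem:env} for $u$ and for $-u$. For (ii), apply Lemma~\ref{lem:doob} to $u$ and to $-u$, and add the $p$th powers. For (iii), choose a finite sequence of times for each vertex, and apply Lemma~\ref{lem:lazy} to the union of these sequences and $\{T\}$. For $i<j$ we have
\[
\big(|u^j_v-u^i_v|-c\big)_+\le|z^j_v-z^i_v|\le\sum_{i\le l<j}|z^{l+1}_v-z^l_v| .
\]
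Summing over consecutive times of each vertex, and then over the vertices, proves (iii). Finally, \eqref{eq:jumps} follows from $\TV_{h/2}\ge(h/2)J_h$.
\end{proof}

\begin{remark}[\bf Storing the path]
Record $(v,\mu,u_v(\mu))$ whenever $u_v$ has moved by $h$ since its last record, or since time $0$. By \eqref{eq:jumps}, at most $4\|u(T)\|_2^2/h^2$ records determine every entry of the lasso potential on $[0,T]$ to within $h$, however many breakpoints there are.
\end{remark}

\begin{remark}[\bf Denoising on graphs]
Let $\theta(\mu)$ minimize $\frac12\|\theta-f\|_2^2+\mu\sum_ew_e|(D^T\theta)_e|^q$, with $q\ge1$. Then $\theta(\mu)-f$ is the path of an edge energy, so Theorem~\ref{thm:main} applies to it. The case $q=1$ is total variation denoising.
\end{remark}

\begin{remark}[\bf Other designs]
The theorem does not extend to a general lasso. Suppose that $Q$ has orthonormal columns $q_1,\dots,q_K$ and that $y=\sum_j\eps^{2j}q_j$. Then $u(\mu)=\sum_j\min(\mu\eps^{2j},1)q_j$, which for small $\eps$ passes close to every partial sum $q_1+\dots+q_j$. Menshov's construction \cite{menshov}, after discretization, gives orthonormal vectors with $\|\max_j|q_1+\dots+q_j|\|_2=\Omega(\sqrt K\log K)$. Since $\|u(T)\|_2\le\sqrt K$, part (i) fails for such designs with any absolute constant.
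\end{remark}

\section{Sharpness of the inequalities}\label{sec:sharp}
\subsection{Serving demands in a prescribed order}
All our examples superpose demands of very different sizes, which LARS then serves one after the other.

\begin{lemma}[\bf Prescribed order]\label{lem:order}
Let $y^1,\dots,y^K$ be demands with a common optimal potential. Let $F_j$ be the set of potentials that are optimal for each of $y^1,\dots,y^j$, and let $m^j$ be its element of least $\ell_2$-norm, with $F_0=\calL$ and $m^0=0$. For the demand $y=\sum_i\eps^{2i}y^i$, the set of optimal potentials is $F_K$, and
\[
u(\eps^{-2j-1})\to m^j\quad\text{as }\eps\downarrow0,\qquad j=0,\dots,K .
\]
\end{lemma}
\begin{proof}
The first claim holds because $F_K$ is nonempty and the coefficients are positive. Let $\tilde u$ be the projection of $\sum_{i\le j}\eps^{2(i-j)-1}y^i$ onto $\calL$. Projections are nonexpansive, so $\|u(\eps^{-2j-1})-\tilde u\|_2=O(\eps)$. Comparing $\tilde u$ with $m^j$ in the projection problem gives
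\[
\tfrac12\|\tilde u\|_2^2+\sum_{i\le j}\eps^{2(i-j)-1}\ip{y^i}{m^j-\tilde u}\le\tfrac12\|m^j\|_2^2 .
\]
The inner products are nonnegative and their coefficients tend to infinity. Hence $\tilde u$ is bounded, and each of its limit points lies in $F_j$ and has norm at most $\|m^j\|_2$. Such a point equals $m^j$.
\end{proof}

\subsection{Three extremal examples}
The following propositions concern the lasso \eqref{eq:lasso} itself. They are proved in Appendices~\ref{app:cube}--\ref{app:fail}.

\begin{proposition}[\bf Hypercubes]\label{prop:cube}
The constant $1$ in parts (i) and (iii) of Theorem~\ref{thm:main} cannot be lowered, even on hypercubes with equal weights. The same family of instances approaches equality in both inequalities of (i) and in (iii).
\end{proposition}

\begin{proposition}[\bf Stars]\label{prop:star}
For each $2\le p<\infty$, the constant $p/(p-1)$ in part (ii) cannot be lowered, even on weighted stars with a single source.
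\end{proposition}

\begin{proposition}[\bf Failure below $p=2$]\label{prop:fail}
For each $1\le p<2$, the ratios
\[
\frac{\|\inf_\mu u(\mu)\|_p}{\|u(T)\|_p}\qquad\text{and}\qquad\frac{\|\sup_\mu|u(\mu)-u(T)|\|_p}{\|u(T)\|_p}
\]
are unbounded over weighted graphs, demands and $T>0$.
\end{proposition}

Doob's inequality for martingales holds for every $p>1$, and so does Lemma~\ref{lem:single}. The threshold $p=2$ appears only when the nonlinear path is considered as a whole.

\section{Comparison with Dijkstra's algorithm}\label{sec:work}
Suppose that all weights lie in $[1,\Delta]$. A tight edge then has an end with $|u_v|\ge1/2$, which suggests the following local implementation of LARS. All vertices are initially closed. A closed vertex is {\em opened}, and its adjacency list is loaded, when $|u_v|$ rises to $1/2$. An open vertex is {\em closed}, and its list is discarded, when $|u_v|$ falls to $1/4$.

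Every edge that is active or joining has an open end. If openings and closings are treated as additional events, the lists of the open vertices therefore suffice to follow the path.

\begin{proposition}[\bf Long searches]\label{prop:tripod}
For arbitrarily large $\kappa$ there are trees with unit weights and maximum degree $3$, together with
\begin{itemize}
\item[(a)] a two-terminal demand for which $\Omega(\kappa^2)$ vertices are open at once and meet active edges;
\item[(b)] a demand for which there are $\Omega(\kappa^3)$ openings, and vertices gain and lose contact with the active edges $\Omega(\kappa^3)$ times in total.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:tripod}.

\begin{theorem}[\bf Work of the local implementation]\label{thm:work}
Let the weights lie in $[1,\Delta]$, and let the demand be arbitrary. At most $8\Delta\kappa^2$ vertices are open at any time, and there are at most $64\Delta^2\kappa^3$ openings over the whole path. With two terminals there are at most $8\Delta\kappa^2$ openings. For $\Delta=1$, all three bounds are attained up to constant factors.
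\end{theorem}
\begin{proof}
Let $u^*$ be an optimal potential with $\kappa$ nonzero entries. It has a zero entry, because adding a constant preserves optimality. Every vertex is then within $\kappa$ edges of a zero entry, so $\|u^*\|_\infty\le\Delta\kappa$. Lemma~\ref{lem:single} gives, for all $\mu$,
\[
\|u(\mu)\|_1\le2\Delta\kappa^2,\qquad\|u(\mu)\|_2^2\le\Delta^2\kappa^3 .
\]
An open vertex has $|u_v|>1/4$, which proves the first bound. Between an opening of $v$ and its previous closing, or time $0$, the value $u_v$ changes by at least $1/4$. So \eqref{eq:jumps} with $h=1/4$ proves the second bound. With two terminals no open vertex is ever closed (Section~\ref{sec:two}), and the third bound follows from the first. Tightness is Proposition~\ref{prop:tripod}.
\end{proof}

Thus LARS is a bi-directional Dijkstra search for two terminals, but its choice of the meeting point can be quadratically worse than alternating between the two directions.

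\section{Concluding remarks}
The monotonicity that links LARS to Dijkstra's algorithm is lost with three terminals. What remains, for every demand, is that the potentials oscillate no more than a martingale does in the mean-square sense. Our bounds concern movements of a given size, so they do not limit the number of breakpoints. We have not determined whether the dependence on $\Delta$ in Theorem~\ref{thm:work} is optimal, or whether $\Omega(\kappa^3)$ {\em distinct} vertices can be opened when $\Delta=1$.

\appendix
\section*{Appendix}
Each example uses Lemma~\ref{lem:order} with $T=\eps^{-2K-1}$, where $K$ is the number of superposed demands. We first let $\eps\downarrow0$ with the graph fixed. In this limit $u(T)$ becomes $m^K$, and suprema over $[0,T]$ are bounded below by the corresponding expressions in $m^0,\dots,m^K$.

\section{Proof of Proposition~\ref{prop:cube}}\label{app:cube}
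Take the hypercube on $\{\pm1\}^K$ with all weights equal to $2$. Let $y^j_\omega=\omega_j$ and $S_j(\omega)=\omega_1+\dots+\omega_j$. A potential is optimal for $y^j$ exactly when it increases by $2$ along every edge in direction $j$, and $S_K$ does so for all $j$. Every element of $F_j$ is the sum of $S_j$ and a function of $\omega_{j+1},\dots,\omega_K$. These two summands are orthogonal, so $m^j=S_j$. For a uniformly random vertex, $(S_j)$ is a simple random walk, and $2^{-K}\|m^K\|_2^2=K$.

For integers $a\ge1$, the reflection principle gives
\[
\mathbb P\big(\max_{0\le j\le K}S_j\ge a\big)=\mathbb P(S_K\ge a)+\mathbb P(S_K>a)\ge\mathbb P(|S_K|-1\ge a).
\]
Hence $\mathbb E(\max_jS_j)^2\ge\mathbb E(|S_K|-1)_+^2\ge K-2\sqrt K$. The same holds for the minimum, which settles (i).

For (iii), let $c$ be a positive integer. Let $Y_0$ be uniform on $\{0,\dots,c\}$ and independent of $\omega$. Set $Y_j=Y_{j-1}+\omega_j$ if this lies in $\{0,\dots,c\}$. Otherwise set $Y_j=Y_{j-1}$ and call step $j$ {\em blocked}. The uniform law is stationary, so the expected number of blocked steps is $K/(c+1)$.

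Divide the sequence of blocked steps into maximal runs of the same sign. Let these have sizes $\ell_1,\ell_2,\dots$ and end at times $\tau_1<\tau_2<\cdots$. At these times $Y$ alternates between $0$ and $c$. Since $S-Y$ changes only at blocked steps, $|S_{\tau_1}|\ge\ell_1$ and $|S_{\tau_{i+1}}-S_{\tau_i}|=\ell_{i+1}+c$. Therefore $\TV_c(S)\ge\sum_i\ell_i-c$, and
\[
\frac{c\ \mathbb E\,\TV_c(S)}{K}\ \ge\ \frac c{c+1}-\frac{c^2}K .
\]
For $c=\lfloor K^{1/3}\rfloor$, the right side tends to $1$ as $K\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:star}}\label{app:star}
We realize the classical extremal sequence for Hardy's inequality. Let $f_j=j^{-1/p}$ and $A_j=(f_1+\dots+f_j)/j$ for $1\le j\le n$. Join vertex $1$ to each vertex $j\ge2$ by an edge of weight $f_1-f_j$, and let $y^{j-1}=\one_1-\one_j$. The potential $f$ is optimal for all these demands.

The elements of $F_{j-1}$ agree with $f$ on $\{1,\dots,j\}$ up to an additive constant. Among all vectors with this property, the one of least norm has entries $f_i-A_j$ for $i\le j$ and $0$ for $i>j$. It lies in $\calL$, because $0\le f_1-A_j\le f_1-f_i$ for $i>j$. Hence it is $m^{j-1}$.

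It follows that $m^{n-1}=f-A_n\one$ and that the $j$th entry of $m^{n-1}-m^{j-1}$ is $A_j-A_n$. Any valid constant in (ii) is therefore at least $\|A-A_n\one\|_p/\|f-A_n\one\|_p$. As $n\to\infty$, the norm $\|A_n\one\|_p$ stays bounded while $\|f\|_p\to\infty$. Since $A_j/f_j\to p/(p-1)$ as $j\to\infty$, the ratio tends to $p/(p-1)$. \qed

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}
Take a set $S$ of $K$ sources and $K$ sinks $t_1,\dots,t_K$. Join each source to each sink by an edge of weight $\Lambda=3(K+1)$. Put
\[
\rho_j=K+2-j,\qquad B_j=K(\Lambda-\rho_j)-j\rho_j ,
\]
so that $K^2\le B_j\le K\Lambda$. Attach $B_j$ leaves to $t_j$ by edges of weight $\rho_j-1$. The demands $y^j=\one_S-K\one_{t_j}$ have the common optimal potential $\Lambda\one_S$.

For $j\ge1$, an element of $F_j$ equals $\Lambda-\rho$ on $S$ and $-\rho$ on $t_1,\dots,t_j$, for some $\rho\in\R$. By the Lipschitz condition, its squared norm is at least
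\[
\Phi(\rho)=K(\Lambda-\rho)^2+j\rho^2+\sum_{i\le j}B_i(\rho-\rho_i+1)_+^2 .
\]
This function is convex, and $\Phi'(\rho_j)=0$ by the choice of $B_j$. Consider the vector equal to $\Lambda-\rho_j$ on $S$, to $-\rho_j$ on $t_1,\dots,t_j$, to $-1$ on the leaves of $t_j$, and to $0$ elsewhere. It lies in $F_j$ and has squared norm $\Phi(\rho_j)$, so it is $m^j$.

Thus $\|m^K\|_p^p\le K\Lambda^p+2^pK+K\Lambda=O(K^{p+1})$. On each leaf of $t_j$ with $j<K$, we have $m^j=-1$ and $m^K=0$. There are at least $(K-1)K^2$ such leaves. The $p$th power of either ratio is therefore $\Omega(K^{2-p})$, which is unbounded for $p<2$. \qed

\section{Proof of Proposition~\ref{prop:tripod}}\label{app:tripod}
Let $r$ be a large integer, $H=2^r$ and $L=H/16$. We begin with (b).

Three paths start at a vertex $o$: a {\em mast} of length $H$ and two {\em legs} of length $L$. The far end of each leg is the root of a complete binary tree of depth $2r$. Define $u^*_v=d(o,v)$ on the mast, $u^*_v=1$ at the leg vertices whose distance from $o$ is odd, and $u^*_v=0$ elsewhere.

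For $1\le j\le K=L/2$, call the first leg {\em leading} if $j$ is odd, and the second if $j$ is even. Let $C_j$ be the subtree formed by the mast, the first $2j$ edges of the leading leg, and the first $2j-2$ edges of the other leg. These subtrees are nested. Let $y^j$ be the sum of $\one_v-\one_{v'}$ over the edges $(v,v')$ of $C_j$, each written so that $u^*_v-u^*_{v'}=1$. Then $F_j$ consists of the potentials that equal $u^*-\rho$ on $C_j$ for some $\rho\in\R$. Such a potential takes $H+1$ distinct values on the mast, so $H\le\kappa\le H+L$.

For $v\notin C_j$, the potential $u^*$ vanishes at the vertex of $C_j$ nearest to $v$. An element of $F_j$ therefore has squared norm at least
\[
\Phi(\rho)=\sum_{v\in C_j}(u^*_v-\rho)^2+\sum_{v\notin C_j}(\rho-d(v,C_j))_+^2 .
\]
For $\rho\ge0$, equality is attained by the values $-(\rho-d(v,C_j))_+$ outside $C_j$. The function $\Phi$ is convex, and $-\Phi'(\rho)/2$ is the sum of the entries of this vector.

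Write $\rho=L-2j+b$, and evaluate that sum at $b=2r-3$ and at $b=2r-2$. For large $r$, both values give $1\le\rho\le2L$. The mast contributes $(H+1)(H/2-\rho)$, and the legs contribute between $-4L^2$ and $0$. Together they contribute between $\frac{23}{64}H^2$ and $\frac12H(H+1)$. The two roots have values $-b$ and $-(b-2)$, so the remaining vertices of the binary trees contribute
\[
-\sum_{i\ge1}2^i\big((b-i)_++(b-2-i)_+\big)=-\tfrac52\,2^b+O(r).
\]
This equals $-\frac{20}{64}H^2+O(r)$ at $b=2r-3$, and $-\frac58H^2+O(r)$ at $b=2r-2$. The sum changes sign, so the minimizer of $\Phi$ satisfies $2r-3<b<2r-2$.

Consider the $H^2/16$ vertices at depth $2r-4$ in each binary tree. None of them is a terminal. In the tree on the leading leg they have $m^j<-1$. In the other tree they have $m^j=0$, and none of their edges is tight for $m^j$. Now take $\eps$ small. At time $\eps^{-2j-1}$, the former vertices are open and meet active edges, while the latter are closed and meet none. The roles alternate with $j$. This gives at least $KH^2/16=H^3/512=\Omega(\kappa^3)$ openings, and the same order of changes in contact with the active edges.

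For (a), keep the mast and attach a single complete binary tree of depth $2r$ with root $o$. Let $s$ be the far end of the mast and $y^1=\one_s-\one_o$, so that $\kappa=H$. The formula for $\Phi$ holds with $C_1$ equal to the mast. At $\rho=2r-3$, the sum of the entries is at least $(H+1)(H/2-2r)-H^2/4$, which is positive for large $r$. Hence the minimizer has $\rho>2r-3$, and the $H^2/16$ vertices at depth $2r-4$ have $m^1<-1$. For large $\mu$ they are all open and meet active edges. \qed

\end{document}
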